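# THE SHARP G-CONDITION FOR SYSTEMS OF LINEAR ALGEBRAIC EQUATIONS WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a linear form of the regularized solution of $Ax=b$, where the $n\times m$ matrix $A$ has bounded norm and is observed with errors of level $\tau$. For a fixed positive regularization parameter, a uniformly consistent estimate exists if and only if $(\tau^2\sqrt{nm})^k=o(\min(n,m))$ for every $k\ge1$. This is proved in two models. In the first, two independent observations are given, and each error matrix is a sum of independent centred rank-one matrices with unknown laws and only two moments. In the second, one observation is given, with independent centred errors, known variances and four moments. When $m\asymp n$ and $\tau^2n=n^g$, where $0<g<1$ and $1/g$ is not an odd integer, the limit of the minimax risk is found in closed form.

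**Key words:** regularized pseudosolution, G-condition, random determinants, minimax risk.

## 1. INTRODUCTION

The coefficients of a system of linear algebraic equations (SLAE) usually come from measurements or from rounding. In large systems these errors accumulate, and the regularized solution computed from the observed matrix has a bias that does not vanish.

The $G_8$-estimate of [Girko, Babanin (1993)] corrects this bias. It requires independent errors with a common known variance $\sigma^2$ and $4+\delta$ moments. It also requires the G-condition: after normalization, $\sigma^2n$ and $\sigma^2m$ are bounded. The main theorem of that paper approximates the solution at a complex value of the regularization parameter. The prescribed real value $\alpha$ is reached by a second passage to the limit, provided $\alpha+\lambda_{\min}(A'A)$ is large enough compared with the noise.

The canonical equations behind such estimates were extended to unequal variances and Lindeberg-type conditions [Girko (2001)]. Error bounds for bilinear forms of the resolvent were obtained in [Hachem, Loubaton, Najim, Vallet (2013)]. These results concern bounded normalized noise, and the equations contain the variances. Unknown variances were handled with the product of two observations in [Chen, Cheng, Fan (2021)] and [Bao, Cheong, Lee, Li (2025)], for signals of low rank. The scale $\tau(nm)^{1/4}$ governs the estimation of Schatten norms in [Thépaut, Verzelen (2021)]. To our knowledge, the following questions remained open:

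1) How large may the errors be if the regularized solution is to be estimated consistently?

2) Can this level be reached for matrices of arbitrary rank when the errors have unknown covariances and only two moments?

3) What accuracy is possible above this level?

Theorems 1 and 2 answer the first two questions in the models of Section 2.1, for every fixed $\alpha>0$. The sufficiency part also covers $\alpha=0$ when $\lambda_{\min}(A'A)$ stays away from zero. Theorem 3 answers the third question for $m\asymp n$ and polynomially growing noise, apart from critical exponents.

Several tools are borrowed. The product of two observations is the classical instrumental variable device [Fuller (1987)]. Adding and subtracting artificial noise is known as data fission [Leiner, Duan, Wasserman, Ramdas (2025)]. The use of the second moment of a determinant to avoid higher moments comes from [Bordenave, Chafaï, García-Zelada (2022)]; see also [Hachem, Louvaris (2025)]. The lower bound combines the duality with polynomial approximation of [Lepski, Nemirovski, Spokoiny (1999)] and the information percolation method of [Abbe, Boix-Adserà (2020)] and [Polyanskiy, Wu (2020)].

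## 2. ESTIMATION OF THE SOLUTIONS OF SLAE WITH RANDOM COEFFICIENTS

A prime denotes transposition without conjugation. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition.** Estimates $\hat\theta_n$ of $\theta_n$ are *uniformly G-consistent* if $\sup \mathbf P(|\hat\theta_n-\theta_n|>c)\to0$ for every $c>0$. The supremum is over all systems and error laws allowed in the model.

### 2.1. Statement of the problem

Fix $M>0$, $h>0$ and a real $\alpha$. Let $n\to\infty$, with arbitrary $m=m_n\ge1$ and $\tau=\tau_n>0$. The unknown real $n\times m$ matrix $A$ and the known vectors $b\in\mathbb R^n$, $d\in\mathbb R^m$ satisfy

$$\|A\|\le M,\qquad \alpha+\lambda_{\min}(A'A)\ge h,\qquad \|b\|\le1,\quad\|d\|\le1. \tag{1}$$

If $h=\alpha>0$, the second condition is automatic. We have to estimate

$$\theta=d'x_\alpha,\qquad x_\alpha=(\alpha I+A'A)^{-1}A'b .$$

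Call a real random matrix $W$ *$\tau$-admissible* if it is a finite sum of independent, centred, square integrable random matrices of rank at most one, and

$$\mathbf E(\operatorname{tr}B'W)^2\le\tau^2\|B\|_F^2\quad\text{for all real }B .$$

**Model I.** We observe $X=A+U$ and $Y=A+V$, where $U$ and $V$ are independent and $\tau$-admissible. Their laws are unknown and may differ.

**Model II.** We observe $Z=A+W$. The entries $w_{pl}$ of $W$ are independent and centred, their variances $\sigma_{pl}^2$ are known, and $\mathbf Ew_{pl}^4\le\tau^4/16$. We generate an independent matrix $\Gamma$ with independent symmetric entries $\pm\sigma_{pl}$, and put $X=Z+\Gamma$, $Y=Z-\Gamma$. In this model we write $U=W+\Gamma$ and $V=W-\Gamma$.

Put

$$\nu=\min(n,m),\qquad L=\tau^2\sqrt{nm},\qquad \delta=\sqrt{L/\nu},\qquad \Psi=\frac{\max(0,\log(1/\delta))}{\log(2+L)} .$$

The G-condition will be replaced by

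$$L^k/\nu\to0\quad\text{for every }k=1,2,\dots \tag{$G^*$}$$

### 2.2. Remarks on the assumptions

A matrix with independent centred rows is $\tau$-admissible if each row has covariance at most $\tau^2I$. The dependence inside a row is arbitrary, and no Lindeberg condition is needed. The same holds for columns. If $W$ is $\tau$-admissible, then $C_2WC_1$ is $\tau\|C_1\|\|C_2\|$-admissible for deterministic, possibly unknown, $C_1$ and $C_2$. The mean of $s$ independent $\tau$-admissible matrices is $\tau s^{-1/2}$-admissible.

The problem of [Girko, Babanin (1993)] reduces to Model II, with their moment bound read as a bound on the standardized errors. Average the $s$ observations, and absorb the known matrices $C_1,C_2$ and the scale $\beta$ into $A,b,d$. Then $\tau^2$ is a constant multiple of $\sigma^2/(s\beta)$. The G-condition makes $\tau^2n$ bounded, which for $m\le n$ implies $(G^*)$; see Corollary 2.

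One observation with an unknown error law is not enough. Let $A_r$ have first column

$$\big(M/2,\ r\varepsilon_2/\sqrt{n-1},\ \dots,\ r\varepsilon_n/\sqrt{n-1}\big)' \tag{2}$$

and zeros elsewhere, where $0\le r\le M/2$ and the $\varepsilon_i$ are independent symmetric signs. If $b$ and $d$ are the first coordinate vectors, then

$$\theta(A_r)=\frac{M/2}{\alpha+M^2/4+r^2}.$$

An exact observation of $A_r$ has the same law as an observation of $A_0$ with error $A_r-A_0$. This error is admissible with $\tau^2=r^2/(n-1)$, a level that satisfies $(G^*)$ for $m\le n$.

### 2.3. The class of estimates

Put $\kappa=\alpha+M^2$, so that $\kappa\ge h$. We use Richardson's iteration, with different observations in place of $A'$ and $A$:

$$x^{(0)}=0,\qquad x^{(j+1)}=x^{(j)}+\kappa^{-1}\big[X'(b-Yx^{(j)})-\alpha x^{(j)}\big],\qquad G(j)=d'x^{(j)} .$$

Equivalently,

$$G(j)=\sum_{l<j}\kappa^{-l-1}\,d'(M^2I-X'Y)^lX'b . \tag{3}$$

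The iteration need not converge, and it is stopped early. The computation takes $O(jnm)$ operations. The level $\tau$ enters only through the choice of $j$.

## 3. LIMIT THEOREMS FOR THE SOLUTIONS OF SLAE WITH RANDOM COEFFICIENTS

**Theorem 1.** *Assume (1) and either Model I or Model II. For $0<\eta<1/2$ put*

$$\Lambda=16M^2+512L/\eta,\qquad Q=2+(M^2+\Lambda)/\kappa .$$

*For all $n,m,\tau$, with probability at least $1-2\eta$,*

$$|G(j)-\theta|\le\frac Mh\,e^{-jh/\kappa}+\frac{152\,\delta\,Q^j}{\kappa\sqrt\eta}\qquad\text{for all }j\ge0. \tag{4}$$

*If $(G^*)$ holds, then $G(\lfloor\sqrt\Psi\rfloor)$ is uniformly G-consistent.*

The proof rests on two lemmas. On $\mathbb R^m\oplus\mathbb R^n$ define

$$\mathcal A=\begin{pmatrix}0&A'\\A&0\end{pmatrix},\qquad H=\begin{pmatrix}0&U'\\V&0\end{pmatrix}.$$

**Lemma 1.** *In both models, for every deterministic complex square matrix $P$ of order $n+m$,*

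$$\mathbf E\,|\det(I-PH)-1|^2\le\sum_{k\ge1}(\tau\|P\|_F)^{2k}.$$

*Proof.* The polynomial $F(B)=\det(I-PB)$ is affine in each entry of $B$. Write $F(B)=\sum_Sc_S\prod_{e\in S}B_e$, where $S$ runs over sets of positions and $c_\emptyset=1$. By the Cauchy–Binet formula,

$$F(B)=\sum_k(-1)^k\sum_{|J|=|K|=k}\det P_{JK}\,\det B_{KJ}.$$

Each minor $\det B_{KJ}$ has $k!$ monomials, and each monomial determines $(K,J)$. The sum of $|\det P_{JK}|^2$ over $|J|=|K|=k$ is the $k$-th elementary symmetric function of the squared singular values of $P$. Hence

$$\sum_{|S|=k}|c_S|^2=k!\sum_{|J|=|K|=k}|\det P_{JK}|^2\le\|P\|_F^{2k}.$$

It remains to prove that

$$\mathbf E|F(H)-1|^2\le\sum_{S\ne\emptyset}\tau^{2|S|}|c_S|^2. \tag{5}$$

*Model I.* Here $H=\sum_rH_r$, with independent centred summands of rank at most one. Regard matrices as vectors, and let $\Sigma_r$ be the covariance operator of $H_r$. Then $\sum_r\Sigma_r\le\tau^2I$.

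Let $T_k$ be the $k$-th derivative of $F$ at zero. It is a symmetric tensor with squared Euclidean norm $k!\sum_{|S|=k}|c_S|^2$. If $\operatorname{rank}R\le1$, then $t\mapsto F(B+tR)$ is affine for every $B$. So $T_k$ vanishes whenever two of its arguments equal $R$, and Taylor's formula becomes

$$F(H)-1=\sum_{k\ge1}\ \sum_{r_1<\dots<r_k}T_k(H_{r_1},\dots,H_{r_k}).$$

By independence and centring, these terms are square integrable and mutually orthogonal. The terms of order $k$ contribute

$$\sum_{r_1<\dots<r_k}\big\langle(\Sigma_{r_1}\otimes\dots\otimes\Sigma_{r_k})T_k,T_k\big\rangle\le\frac1{k!}\Big\langle\Big(\sum_r\Sigma_r\Big)^{\otimes k}T_k,T_k\Big\rangle\le\tau^{2k}\sum_{|S|=k}|c_S|^2$$

to the second moment. This proves (5).

*Model II.* Fix $(p,l)$, and put $\xi=U_{pl}$, $\zeta=V_{pl}$. The variables $\xi$, $\zeta$ and $\xi\zeta=w_{pl}^2-\sigma_{pl}^2$ are centred. Since $\sigma_{pl}^2\le\tau^2/4$,

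$$\mathbf E|c_1\xi+c_2\zeta+c_3\xi\zeta|^2\le4\sigma_{pl}^2(|c_1|^2+|c_2|^2)+2|c_3|^2\,\mathbf Ew_{pl}^4\le\tau^2(|c_1|^2+|c_2|^2)+\tau^4|c_3|^2 .$$

Thus the Gram matrix of $(1,\xi,\zeta,\xi\zeta)$ is at most $\operatorname{diag}(1,\tau^2,\tau^2,\tau^4)$.

Discard the monomials of $F(H)$ that meet the zero blocks of $H$. Each remaining monomial is a product over $(p,l)$ of one of these four variables. By independence, the Gram matrix of the monomials is the tensor product of the $4\times4$ Gram matrices. Tensor products preserve the order of positive semidefinite matrices, so $\mathbf E|F(H)|^2\le\sum_S\tau^{2|S|}|c_S|^2$. Since $\mathbf EF(H)=1$, (5) follows. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, with probability at least $1-2\eta$,*

$$|d'(X'Y)^lX'b-d'(A'A)^lA'b|\le152\,\delta\,\eta^{-1/2}\Lambda^l\qquad\text{for all }l\ge0 .$$

*Proof.* Put $r=2\Lambda^{-1/2}$ and $a=4r\sqrt L$. Then $r\le1/(2M)$ and $a^2\le\eta/8\le1/16$. For complex $|t|\le r$, the matrix $R(t)=t(I-t\mathcal A)^{-1}$ has norm at most $2r$.

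*Step 1: balancing the dimensions.* Let

$$\omega=(n/m)^{1/8},\qquad\Omega=\operatorname{diag}(\omega I_m,\omega^{-1}I_n),\qquad P(t)=\Omega R(t)\Omega .$$

Estimating the four blocks separately gives

$$\|P\|_F^2\le4r^2(\omega^4m+2\nu+\omega^{-4}n)\le16r^2\sqrt{nm}.$$

So $\tau\|P\|_F\le a$.

Let $u=(d,0)$, $v=(0,b)$, $y=Pv$ and $z=P'u$. Since $\Omega u=\omega u$ and $\Omega v=\omega^{-1}v$,

$$\tau\|y\|\,\|z\|\le4r^2\tau\max(\omega^2,\omega^{-2})=4r^2\delta .$$

With $c=a/(4r^2\delta)$ we obtain $\tau\|P+c\,yz'\|_F\le2a$.

*Step 2: the error as a ratio of determinants.* The functions

$$D(t)=\det(I-PH),\qquad D_1(t)=\det\big(I-(P+c\,yz')H\big),\qquad N(t)=\frac{D(t)-D_1(t)}c$$

are analytic near the disc $|t|\le r$. We have $\Omega H\Omega=H$, so $PH=\Omega RH\Omega^{-1}$. Consequently

$$D(t)=\frac{\det(I-t(\mathcal A+H))}{\det(I-t\mathcal A)}.$$

At points where $D\neq0$ put

$$g(t)=t\,u'(I-t(\mathcal A+H))^{-1}v-t\,u'(I-t\mathcal A)^{-1}v .$$

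Then

$$g=u'(I-PH)^{-1}Pv-u'Pv=z'H(I-PH)^{-1}y.$$

The formula for the determinant of a rank-one perturbation gives $D_1=D(1-cg)$, that is, $g=N/D$. Near zero,

$$g(t)=\sum_{l\ge0}t^{2l+2}\big[d'(X'Y)^lX'b-d'(A'A)^lA'b\big]. \tag{6}$$

*Step 3: the estimates.* For $|t|=r$, Lemma 1 gives

$$\mathbf E|D-1|^2\le\tfrac{16}{15}a^2,\qquad\mathbf E|D_1-1|^2\le\tfrac{16}3a^2 .$$

Hence $(\mathbf E|N|^2)^{1/2}\le4a/c=16r^2\delta$.

For an analytic function $\phi$, Parseval's identity and the Cauchy–Schwarz inequality bound $\sup_{|t|\le r/2}|\phi|^2$ by $4/3$ times the mean of $|\phi|^2$ on $|t|=r$. Therefore

$$\mathbf E\sup_{|t|\le r/2}|D-1|^2\le2a^2\le\eta/4,\qquad\mathbf E\sup_{|t|\le r/2}|N|^2\le(19r^2\delta)^2 .$$

By Markov's inequality, with probability at least $1-2\eta$ both $|D|\ge1/2$ and $|N|\le19r^2\delta\eta^{-1/2}$ hold on the whole disc $|t|\le r/2$. On this event $g$ is analytic in that disc and is bounded by $38r^2\delta\eta^{-1/2}$. Cauchy's inequality bounds the coefficient of $t^{2l+2}$ in (6) by

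$$38r^2\delta\eta^{-1/2}(4/r^2)^{l+1}=152\,\delta\eta^{-1/2}\Lambda^l. \qquad∎$$

*Proof of Theorem 1.* Let $B=(M^2I-A'A)/\kappa$. By (1), $0\le B\le(1-h/\kappa)I$ and $\|x_\alpha\|\le M/h$. For $X=Y=A$ the sum (3) equals $\theta-d'B^jx_\alpha$. This accounts for the first term in (4).

On the event of Lemma 2, the binomial formula shows that (3) differs from its value at $X=Y=A$ by at most

$$152\,\delta\eta^{-1/2}\sum_{l<j}\kappa^{-l-1}(M^2+\Lambda)^l\le152\,\delta\eta^{-1/2}\kappa^{-1}Q^j .$$

This proves (4).

Under $(G^*)$ we have $\delta^2(2+L)^k\to0$ for every $k$, so $\Psi\to\infty$. For fixed $\eta$ there is a constant $C$ with $Q\le(2+L)^C$. For $j=\lfloor\sqrt\Psi\rfloor$ and large $n$,

$$\delta Q^j\le(2+L)^{-\Psi+C\sqrt\Psi}\to0 .$$

Both terms in (4) tend to zero, and $\eta$ is arbitrary. ∎

We turn to the converse. The *Gaussian experiment* consists of one observation of $A$ with independent $N(0,\tau^2/8)$ errors. It is a case of Model II. It is also equivalent to the case of Model I with independent $N(0,\tau^2/4)$ errors, because there $(X+Y)/2$ is sufficient. So lower bounds in the Gaussian experiment hold in both models. Estimates may be randomized.

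**Theorem 2.** *Let $h=\alpha>0$. In each of Models I and II, a uniformly G-consistent estimate of $\theta$ over the systems (1) exists if and only if $(G^*)$ holds. If $(G^*)$ fails, no such estimate exists even in the Gaussian experiment with known $\tau$.*

Put

$$f(x)=\frac x{\alpha+x^2},\qquad q=\frac{\sqrt{\alpha+M^2}-\sqrt\alpha}M\in(0,1),\qquad\Delta_j=\frac{4q^{2j+2}}{M(1+q^2)(1-q^4)} .$$

The next lemma combines the classical Chebyshev–Bernstein construction [Achieser (1956)] with the bidiagonalization of [Golub, Kahan (1965)].

**Lemma 3.** *Let $\alpha>0$ and $j\ge1$.*

*(a) There is a real polynomial $p_j$ of degree at most $j-1$ such that $|f(x)-xp_j(x^2)|\le\Delta_j$ on $[0,M]$.*

*(b) There is a matrix $J=(J_{lk})_{l,k=0}^j$ with $\|J\|\le M$, with $J_{lk}=0$ unless $l\in\{k,k+1\}$, and with*

$$|e_j'(\alpha I+J'J)^{-1}J'e_0|=\Delta_j.$$

*Proof.* (a) Substitute $x=M(\zeta+\zeta^{-1})/2$. Then

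$$\alpha+x^2=\frac{M^2}{4q^2}(1+q^2\zeta^2)(1+q^2\zeta^{-2}).$$

Let

$$B(\zeta)=\zeta^{2j-1}\frac{\zeta^2+q^2}{1+q^2\zeta^2},\qquad R=\frac{B(\zeta)+B(1/\zeta)}2 .$$

At the two points where $\zeta^2=-q^{-2}$, the functions $(1+q^2\zeta^2)f$ and $(1+q^2\zeta^2)R$ take the values

$$\frac{2q^2\zeta}{M(1+q^2)}\qquad\text{and}\qquad\frac{(-1)^j(1-q^4)\zeta}{2q^{2j}} .$$

So $f-(-1)^j\Delta_jR$ has no poles at these points. This function is odd and invariant under $\zeta\mapsto1/\zeta$, so it has no poles at $\zeta^2=-q^2$ either. It is $O(|\zeta|^{2j-1})$ at infinity. Hence it equals $xp_j(x^2)$ for a real polynomial $p_j$ of degree at most $j-1$.

For $\zeta=e^{i\vartheta}$ we have

$$R=\cos\varphi(\vartheta),\qquad\varphi(\vartheta)=(2j+1)\vartheta-2\arg(1+q^2e^{2i\vartheta}).$$

This proves (a).

(b) The function $\varphi$ is continuous, with $\varphi(0)=0$ and $\varphi(\pi/2)=(j+\tfrac12)\pi$. So there are points $M\ge s_0>\dots>s_j>0$ such that $R=(-1)^i$ at $x=s_i$. Put

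$$w_i=\frac c{s_i\prod_{k\ne i}(s_i^2-s_k^2)},$$

where $c>0$ is chosen so that $\sum_i|w_i|=1$. The sign of $w_i$ is $(-1)^i$. A divided difference of order $j$ annihilates polynomials of smaller degree, so $\sum_iw_is_i^{2l+1}=0$ for $l<j$. Consequently $|\sum_iw_if(s_i)|=\Delta_j$.

Let $S=\operatorname{diag}(s_i)$, $b_0=(|w_i|^{1/2})_i$ and $d_0=((-1)^i|w_i|^{1/2})_i$. Both vectors have unit length, and $|d_0'f(S)b_0|=\Delta_j$. The systems $(S^{2l}b_0)_{l=0}^j$ and $(S^{2l+1}b_0)_{l=0}^j$ are bases, by Vandermonde's determinant. Let $(u_l)$ and $(v_l)$ be their Gram–Schmidt orthonormalizations, and put $J_{lk}=u_l'Sv_k$.

We have $Su_l\in\operatorname{span}(v_i:i\le l)$ and $Sv_k\in\operatorname{span}(u_i:i\le k+1)$. So $J$ has the stated form. Also $u_0=b_0$. Finally, $d_0$ is orthogonal to $v_0,\dots,v_{j-1}$, so $d_0=\pm v_j$. ∎

The following is a case of the information percolation bound of [Abbe, Boix-Adserà (2020)] and [Polyanskiy, Wu (2020)]. We include a proof.

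**Lemma 4.** *Let the vertices of a finite graph carry independent symmetric signs $\varepsilon_x$. For each edge $e=\{x,x'\}$, let $y_e$ be $\sqrt{\lambda_e}\,\varepsilon_x\varepsilon_{x'}$ plus an independent standard normal error. Let $T$ be the product of the signs at two distinct vertices. Then*

$$\mathbf E\big(\mathbf E[T\mid y]\big)^2\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}\min(1,\lambda_e),$$

*where the sum is over the self-avoiding paths joining the two vertices.*

*Proof.* We replace the observations one at a time. The new observation on $e$ reveals $\varepsilon=\varepsilon_x\varepsilon_{x'}$ with probability $1-\exp(-\lambda_e)$, independently of everything else, and otherwise reveals nothing. We claim that no replacement decreases the second moment of the posterior mean of $T$.

Condition on the observations on all other edges. Let $\pi_\pm$ be the conditional probabilities of $\varepsilon=\pm1$, and let $t_\pm$ be the corresponding conditional means of $T$. Let $\phi_\pm$ be the densities of $N(\pm\sqrt{\lambda_e},1)$, and put $\phi=\pi_+\phi_++\pi_-\phi_-$. After $y_e$ is observed, the posterior mean of $T$ is $t_-+(t_+-t_-)\pi_+\phi_+(y_e)/\phi(y_e)$. Its variance is

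$$(t_+-t_-)^2\pi_+\pi_-\Big(1-\int\frac{\phi_+\phi_-}\phi\Big).$$

By the Cauchy–Schwarz inequality, the integral is at least $(\int\sqrt{\phi_+\phi_-})^2=\exp(-\lambda_e)$. With the new observation, the posterior mean has the same expectation, and its variance is exactly $(t_+-t_-)^2\pi_+\pi_-(1-\exp(-\lambda_e))$. This proves the claim.

After all replacements, the posterior mean is $\pm1$ if the two vertices are joined by revealed edges. Otherwise it is $0$, because the signs on one connected component can be reversed. The union bound finishes the proof. ∎

**Lemma 5.** *Let $\alpha>0$, $j\ge1$, $\nu\ge j+1$ and $\gamma:=32(j+1)M^2/L\le1/2$. Put*

$$\rho=2\min\big(\nu\gamma^{2j},\ \sqrt{nm}\,\gamma^{2j+1}\big).$$

*There are coordinate vectors $b,d$ and a prior distribution on $\{\|A\|\le M\}$ such that, in the Gaussian experiment, every estimate satisfies*

$$\mathbf P(|\hat\theta-\theta|\ge\Delta_j)\ge\tfrac12(1-\sqrt\rho),\qquad\mathbf E|\hat\theta-\theta|\ge\Delta_j(1-\sqrt\rho).$$

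*Proof.* The value $\theta$ does not change when $(A,b,d)$ is replaced by $(A',d,b)$. So assume $m\le n$. Put

$$n_1=\Big\lfloor\frac n{j+1}\Big\rfloor\ge\frac n{2(j+1)},\qquad m_1=\Big\lfloor\frac m{j+1}\Big\rfloor\ge\frac m{2(j+1)}.$$

Choose disjoint sets of row indices $K_0,K_2,\dots,K_{2j}$ and disjoint sets of column indices $K_1,K_3,\dots,K_{2j+1}$. We call these sets layers. The end layers $K_0$ and $K_{2j+1}$ are singletons, and $b$ and $d$ are their coordinate vectors. The other layers have sizes $n_1$ for rows and $m_1$ for columns.

Give the indices independent symmetric signs. Let $\psi_l$ be the unit vector equal to $\varepsilon_x|K_l|^{-1/2}$ at $x\in K_l$ and to zero elsewhere. With $J$ from Lemma 3, set

$$A=\sum_{l,k=0}^jJ_{lk}\,\psi_{2l}\,\psi_{2k+1}' .$$

Then $\|A\|\le M$. Up to a fixed sign, $\theta=T\Delta_j$, where $T$ is the product of the two end signs.

Only entries joining consecutive layers carry information. After scaling they have the form required in Lemma 4, with

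$$\lambda_e\le\frac{8M^2}{\tau^2|K_l||K_{l+1}|}$$

between $K_l$ and $K_{l+1}$.

A self-avoiding path between the ends has $k\ge2j+1$ steps, and it follows one of at most $2^k$ sequences of layers. For a given sequence, the number of paths is at most the product of the sizes of the intermediate layers, counted with multiplicity. Assign the square root of each such size to each of the two adjacent steps. A step between $K_l$ and $K_{l+1}$ then contributes at most

$$\frac{8M^2}{\tau^2\sqrt{|K_l||K_{l+1}|}}.$$

This is at most $\gamma/2$ for an inner step. It is at most $\sqrt{n_1}\,\gamma/2$ for the first step and $\sqrt{m_1}\,\gamma/2$ for the last. If $t$ is the posterior mean of $T$, Lemma 4 gives

$$\mathbf Et^2\le\sqrt{nm}\sum_{k\ge2j+1}\gamma^k\le2\sqrt{nm}\,\gamma^{2j+1}.$$

For a second prior, use the same construction with $K_1$ a singleton as well. Bound the factor of the first edge by $1$. The rest of a path joins $K_1$ to $K_{2j+1}$ in $k\ge2j$ steps. Its first and last steps each contribute at most $\sqrt{m_1}\,\gamma/2$. The same count gives $\mathbf Et^2\le2m\gamma^{2j}$.

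So one of the two priors has $\mathbf E|t|\le\sqrt\rho$. Given the observation, each of the two values $\pm\Delta_j$ has probability at least $(1-|t|)/2$. The distances from any real number to these two values add up to at least $2\Delta_j$. Both inequalities follow. ∎

*Proof of Theorem 2.* Sufficiency is contained in Theorem 1. Suppose that $(G^*)$ fails. Then $L^k\ge c\nu$ along a subsequence, for some $k\ge1$ and $c>0$. Passing to a further subsequence, we may assume that $\nu\to\infty$ or that $\nu$ is bounded.

Let $\nu\to\infty$, and apply Lemma 5 with $j=k$. We have $\gamma\to0$ and $\rho=O(\nu L^{-2k})=O(1/\nu)$. So every estimate has, for some system, an error of at least $\Delta_k$ with probability at least $1/2-o(1)$.

Let $\nu$ be bounded. Then $m=\nu$ for large $n$, and $\tau^4n=L^2/m$ is bounded away from zero. Compare the laws of the observation under $A_0$ and under the random matrix $A_r$ of (2). Their $\chi^2$-divergence satisfies

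$$1+\chi^2=\Big(\cosh\frac{8r^2}{\tau^2(n-1)}\Big)^{n-1}\le\exp\frac{32r^4}{\tau^4(n-1)}\le2$$

for a sufficiently small fixed $r>0$. Their total variation distance is therefore at most $1/2$. So every estimate has, for some system, an error of at least $|\theta(A_r)-\theta(A_0)|/2$ with probability at least $1/4$. This lower bound on the error is a positive constant. ∎

When $(G^*)$ fails, one can ask for the limit of the minimax risk

$$\mathcal R_n=\inf_{\hat\theta}\ \sup\ \mathbf E|\hat\theta-\theta| .$$

The supremum is over the systems (1) and the error laws of the model.

**Theorem 3.** *Let $h=\alpha>0$, and let $m/n$ be bounded away from $0$ and $\infty$. Suppose that, for a fixed integer $j\ge1$,*

$$L^{2j-1}/n\to0,\qquad L^{2j+1}/n\to\infty .$$

*Then in Model I, in Model II and in the Gaussian experiment,*

$$\lim_{n\to\infty}\mathcal R_n=\Delta_j=\frac{4q^{2j+2}}{M(1+q^2)(1-q^4)} .$$

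*Proof.* In Lemma 5 we have $\gamma\to0$ and $\rho=O(nL^{-2j-1})\to0$. So $\liminf\mathcal R_n\ge\Delta_j$.

For the upper bound, Lemma 3(a) and the singular value decomposition give

$$|d'p_j(A'A)A'b-\theta|\le\Delta_j.$$

For fixed $\eta$, Lemma 2 gives, with probability at least $1-2\eta$,

$$|d'p_j(X'Y)X'b-d'p_j(A'A)A'b|=O(\delta L^{j-1})=O\big((L^{2j-1}/n)^{1/2}\big)\to0 .$$

The bound is uniform over the model. Project $d'p_j(X'Y)X'b$ onto the interval $[-1/(2\sqrt\alpha),1/(2\sqrt\alpha)]$, which contains $\theta$. The resulting estimate has risk at most $\Delta_j+o(1)+2\eta/\sqrt\alpha$. Let $n\to\infty$ and then $\eta\to0$. ∎

**Corollary 1.** *Assume (1) and either model, and fix $0<\eta<1/2$. There are $c,C>0$, depending only on $\eta,\alpha,h,M$, such that for $\delta\le1$ and $j=\lfloor\log(1/\delta)/(2\log Q)\rfloor$,*

$$\mathbf P\big(|G(j)-\theta|\le Ce^{-c\Psi}\big)\ge1-2\eta .$$

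*Suppose that $h=\alpha>0$, $\nu\to\infty$ and $(\log\nu)^2\le L\le\sqrt\nu$. Then the order of the exponent is optimal: every estimate has, for some system with Gaussian errors, an error of at least $e^{-C'\Psi}$ with probability at least $1/2-o(1)$. Here $C'$ depends only on $\alpha$ and $M$.*

*Proof.* In (4) we have $\delta Q^j\le\delta^{1/2}\le2^{-\Psi/2}$. Since $Q$ is at most a fixed power of $2+L$, we also have $j\ge c_1\Psi-1$ for some $c_1>0$. This gives the upper bound.

For the converse take $j=\lceil3\log\nu/\log L\rceil$. Then $j=O(\Psi)$ and $j=O(\sqrt L)$. For large $n$ we get $j+1\le\nu$ and $\gamma\le L^{-1/4}\le1/2$. So Lemma 5 applies, with $\rho\le2\nu L^{-j/2}\le2\nu^{-1/2}$. Finally, $\Delta_j\ge e^{-C_1j}$ for a constant $C_1>0$. ∎

**Corollary 2.** *Assume (1) and either model. Let $m\le n$, and let $\tau^2n$ be bounded. Then $(G^*)$ holds. For each fixed $0<\eta<1/2$, the estimate of Corollary 1 has error $O(n^{-c})$ with probability at least $1-2\eta$, where $c>0$ depends on $\eta,\alpha,h,M$ and the bound on $\tau^2n$. In particular, this applies to $d'A^{-1}b$ when $m=n$, $\alpha=0$ and $\lambda_{\min}(A'A)\ge h$, however small the fixed number $h$ is compared with the noise.*

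*Proof.* Here $L\le\tau^2n$ is bounded and $\delta^2=\tau^2\sqrt{n/m}=O(n^{-1/2})$. So $(G^*)$ holds, and $\Psi$ is at least a positive multiple of $\log n$ for large $n$. ∎

## 4. NUMERICAL EXAMPLES

The figures below are computed from the formulas of Section 3; no simulation is involved. Take $\alpha=h=M=1$, so that $q=\sqrt2-1$.

Let $m=n$. If $\tau^2n$ is any fixed power of $\log n$, then $(G^*)$ holds and $\theta$ is estimated consistently. If $\tau^2n=n^g$ with $g>0$, uniformly consistent estimation is impossible. Theorem 3 then gives the following limits.

| Range of $g$ | Limit of $\mathcal R_n$ |
|---|---|
| $1/3<g<1$ | $\Delta_1\approx0.1036$ |
| $1/5<g<1/3$ | $\Delta_2\approx0.0178$ |
| $1/7<g<1/5$ | $\Delta_3\approx0.0030$ |

Overdetermined systems tolerate more noise. Let $m=\lfloor\sqrt n\rfloor$ and $\tau^2=n^{-3/4}$. Then $\tau^2n=n^{1/4}$, so the original G-condition fails by a power of $n$. However, $L\le1$ and $\nu\to\infty$, so $(G^*)$ holds. Corollary 1 gives a polynomial rate at every fixed confidence level.
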